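\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A five-sector proof of the local stability bound for saturated\\
Gibbs point processes, under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flint et al.\ (2022) state an upper bound on the Papangelou conditional intensity of the saturated pairwise interaction Gibbs point process, assuming that no medium-range interaction is attractive.
We give a short proof of its geometric core, with the same sharp constant, in which five sectors take the place of a recursive construction.
The bound is false in the generality in which it was stated.
We prove it under the further condition that there is no short-range attraction between species and, when distances are scaled by marks, none within species either.
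This condition is necessary for any form of local stability, provided that the long-range radius exceeds the other two, that the region contains a disc of that diameter, and that all positive marks are allowed.
In that setting, the proof therefore covers every case in which the original statement is true.
\end{abstract}

\section{Introduction}

Gibbs point processes describe a spatial pattern through the interactions between its individuals.
By capping the interaction felt by each individual, \citet{G} obtained a model that can produce clustering as well as regularity, and \citet{RMO} carried this idea over to several species.
\citet{F} added general potential functions and marks, and called the result the saturated pairwise interaction Gibbs point process.

The main theoretical result of \citet{F}, their Proposition~1, concerns local stability, the property on which the perfect simulation algorithm of \citet{KM} relies.
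In the notation recalled in Section~\ref{sec:model}, it asserts that if all the medium-range coefficients satisfy $\gamma_{i,j}\le0$, then almost everywhere
\begin{equation}
\label{eq:claim}
\pi((x,i,m),\omega)\le h_1(x,i):=\exp\Biggl[\beta_{i,0}+\sum_{k=1}^K\beta_{i,k}X_k(x)+6N\sum_{j=1}^p\alpha_{i,j}^+\Biggr].
\end{equation}
The difficulty lies in showing that a point added to a planar configuration brings a closer neighbour, among the $N$ nearest, to at most $5N$ of the existing points.

Two arguments have been used for counts of this kind.
The first repeatedly selects the farthest remaining point and deletes a disc around it, then compares the selected points in pairs and bounds their number by angular packing.
It yields $5N$, and it is the proof of Lemma~1 in the supplementary material of \citet{F}.
It also appears in \citet[Lemma~4.2]{BC}, who credit the planar case to \citet{CE}.
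The second is the cone argument of \citet{S}, see also \citet{BB} and \citet[Section~3.4]{HP}.
It needs no recursion, but it uses six sectors of $60^\circ$, so that it yields $6N$ and proves \eqref{eq:claim} only with the constant $7N$.

Our first aim is to reach the sharp constant without the recursion.
A single observation suffices: the farthest affected point accounts for $60^\circ$ on \emph{each} side of itself.
Since $360=120+4\times60$, five sectors are then enough.
The sectors come from the second argument and the choice of the farthest point from the first; we are not aware of an earlier proof that combines them in this way.

Our second aim is to settle when \eqref{eq:claim} holds.
We do not prove it exactly as it was stated, because that statement is false.
The count of $5N$ applies to individuals of the newcomer's own species, and to Euclidean distances.
We prove \eqref{eq:claim}, with $h_1$ unchanged, under the extra assumption that $\alpha_{i,j}\le0$ for $j\ne i$ and, in the marked model, that $\alpha_{i,i}\le0$.
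Conversely, if this assumption fails and the radii and the region satisfy the mild condition {\bfseries(R)} below, then no finite function can take the place of $h_1$.

Section~\ref{sec:model} recalls the model.
The whole proof of the bound is in Section~\ref{sec:stability}, and it uses no outside result.
Section~\ref{sec:failure} contains the counterexamples, and Section~\ref{sec:discussion} discusses their consequences.

\section{Specification of the model}
\label{sec:model}

\subsection{Notation}

An individual $z=(x_z,i_z,m_z)$ has a location in a bounded region $W\subset\mathbb R^2$, a species in $\{1,\dots,p\}$ and a mark.
A configuration $\omega$ is a finite set of individuals, and $\omega_j$ is its subset of species $j$.
The model has an \emph{unmarked} and a \emph{marked} version, which measure separation respectively by
\begin{equation*}
d(y,z):=\|x_y-x_z\|\qquad\text{and}\qquad d(y,z):=\frac{2\,\|x_y-x_z\|}{m_y+m_z}.
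\end{equation*}
Marks are irrelevant in the first version.
In the second they range over $(0,\infty)$, so that $d$ is well defined and non-negative.
`Almost everywhere' and `positive measure' refer to the Lebesgue measure on locations and marks, for given numbers of individuals of each species.
We write $a^+:=\max(a,0)$.

\subsection{Potential functions}

Each unordered pair of species $i,j$, possibly equal, has positive radii $R^{\mathrm S}_{i,j}$, $R^{\mathrm M}_{i,j}$, $R^{\mathrm L}_{i,j}$ and two potentials from $[0,\infty)$ to $[0,1]$.
The short-range potential $\varphi_{i,j}$ is non-increasing, equals $1$ at $0$, and is at least $1/2$ exactly on $[0,R^{\mathrm S}_{i,j}]$.
The medium-range potential $\psi_{i,j}$ is at least $1/2$ exactly on $[R^{\mathrm M}_{i,j},R^{\mathrm L}_{i,j}]$.

\subsection{Model}

Fix an integer $N\ge1$, the saturation parameter.
Given a configuration $\eta$ of species $j$ and an individual $z\notin\eta$, list the numbers $\varphi_{i_z,j}(d(z,y))$, $y\in\eta$, and append $N$ zeros.
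Let $u(z,\eta)$ be the sum of the $N$ largest entries of this list, and define $v(z,\eta)$ likewise from $\psi_{i_z,j}$.
The density of the process is proportional to
\begin{equation}
\label{eq:density}
f(\omega):=\exp\sum_{z\in\omega}\Biggl[b_{i_z}(x_z)+\sum_{j=1}^p\Bigl(\alpha_{i_z,j}\,u(z,\omega_j\setminus\{z\})+\gamma_{i_z,j}\,v(z,\omega_j\setminus\{z\})\Bigr)\Biggr],
\end{equation}
where $\alpha$ and $\gamma$ are symmetric real matrices and $b_i(x):=\beta_{i,0}+\sum_{k=1}^K\beta_{i,k}X_k(x)$ for bounded covariates $X_k$.
The Papangelou conditional intensity is $\pi(w,\omega):=f(\omega\cup\{w\})/f(\omega)$, for $w\notin\omega$.

\section{Local stability}
\label{sec:stability}

\subsection{Effect of a new individual}

Let us add $w=(x,i,m)$ to $\omega$.
For $z\in\omega$, only the terms with $j=i$ in \eqref{eq:density} change.
The list that defines $u(z,\omega_i\setminus\{z\})$ gains one entry.
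If this entry exceeds $t_z$, the $N$-th largest entry of the old list, then it replaces $t_z$ in the sum.
The sum therefore increases by
\begin{equation}
\label{eq:increment}
\Delta u(z)=\bigl(\varphi_{i_z,i}(d(z,w))-t_z\bigr)^+\in[0,1],
\end{equation}
and the same formula with $\psi$ gives the increase $\Delta v(z)$ in $v$.
Including the terms of $w$ itself, we obtain
\begin{equation}
\label{eq:papangelou}
\log\pi(w,\omega)=b_i(x)+\sum_{j=1}^p\bigl(\alpha_{i,j}U_j+\gamma_{i,j}V_j\bigr),
\end{equation}
where
\begin{equation*}
U_j:=u(w,\omega_j)+\sum_{z\in\omega_j}\Delta u(z)\ge0,\qquad
V_j:=v(w,\omega_j)+\sum_{z\in\omega_j}\Delta v(z)\ge0.
\end{equation*}

\subsection{Upper bound}

For a given species $i$, consider the hypotheses
\begin{align*}
&\text{\bfseries(H)}\quad\gamma_{i,j}\le0\text{ for all }j;\\
&\text{\bfseries(A)}\quad\alpha_{i,j}\le0\text{ for all }j\ne i\text{ and, in the marked model, also for }j=i.
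\end{align*}
The first is that of \citet{F}, and the second is the correction.

\begin{prop}
\label{prop:bound}
If species $i$ satisfies {\bfseries(H)} and {\bfseries(A)}, then $\pi((x,i,m),\omega)\le h_1(x,i)$ for every configuration $\omega$ and every $(x,i,m)\notin\omega$.
\end{prop}
\begin{proof}
Dropping the non-positive terms of the sum in \eqref{eq:papangelou} leaves $\log\pi(w,\omega)\le b_i(x)+\alpha_{i,i}^+U_i$.
In the marked model, $\alpha_{i,i}^+=0$.
In the unmarked model, $u(w,\omega_i)\le N$, and so $U_i\le6N$ by Lemma~\ref{lem:sectors} below.
\end{proof}

\subsection{Five-sector lemma}

The next statement is the inequality of Lemma~1 in the supplementary material of \citet{F}, in its full generality.
Ties between distances and coincident locations are allowed.

\begin{lemma}
\label{lem:sectors}
In the unmarked model, with $\varphi_{i,i}$ any non-increasing function from $[0,\infty)$ to $[0,1]$, we have $0\le\sum_{z\in\omega_i}\Delta u(z)\le5N$.
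\end{lemma}
\begin{proof}
By \eqref{eq:increment}, it suffices to show that $A:=\{z\in\omega_i:\Delta u(z)>0\}$ has at most $5N$ members, and we may assume that $A\neq\emptyset$.
Take $x$ as the origin, and let $D_z$ be the closed disc with centre $x_z$ and radius $\|x_z\|$.
For $z\in A$, this disc contains at most $N$ members of $A$, since $N$ members other than $z$ would give $t_z\ge\varphi_{i,i}(\|x_z\|)$, that is, $\Delta u(z)=0$.
Moreover, $D_z$ contains every point $q$ with $\|q\|\le\|x_z\|$ which is the origin or makes an angle of at most $60^\circ$ with $x_z$, because
\begin{equation*}
\|q-x_z\|^2\le\|q\|^2-\|q\|\,\|x_z\|+\|x_z\|^2\le\|x_z\|^2.
\end{equation*}

Let $z_0$ be a member of $A$ farthest from the origin.
Cover the plane by five closed sectors with apex at the origin: one of $120^\circ$ whose bisector contains $x_{z_0}$, and four of $60^\circ$ (Figure~\ref{fig:sectors}).
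The members of $A$ in the wide sector all lie in $D_{z_0}$.
Those in a narrow sector, if there are any, all lie in $D_z$, where $z$ is a farthest one among them.
Each of the five sectors thus contains at most $N$ members of $A$.
\end{proof}

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[blue!15] (0,0) -- (-60:2) arc (-60:60:2) -- cycle;
\draw[gray] (0,0) circle (2);
\foreach \a in {60,120,180,240,300} \draw (0,0) -- (\a:2.4);
\draw[blue,dashed,thick] (2,0) circle (2);
\foreach \a in {90,150,210,270} \node at (\a:1.5) {\small$60^\circ$};
\node at (1.1,0.5) {\small$120^\circ$};
\fill (0,0) circle (1.8pt) node[right=2pt] {$x$};
\fill (2,0) circle (1.8pt) node[right] {$x_{z_0}$};
\node[blue] at (3,1) {$D_{z_0}$};
\end{tikzpicture}
\caption{\label{fig:sectors} The five sectors.
All of $A$ lies within the solid circle, and the dashed disc covers the shaded third of it.}
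\end{figure}

The pentagon example of \citet{F} shows that the constant cannot be lowered.
Take $\varphi_{i,i}=\mathbf1_{[0,1]}$, and place $N$ individuals of species $i$ within $0.01$ of each vertex of a regular pentagon with centre $x$ and circumradius $0.9$.
The sides have length $1.8\sin36^\circ>1.05$, so each individual has exactly $N-1$ others within distance $1$.
All $5N$ increments then equal $1$, and $U_i=6N$.

\section{Failure of local stability}
\label{sec:failure}

\subsection{Two-species Geyer model}
\label{subsec:geyer}

Consider the unmarked model with $p=2$, $\varphi_{1,2}=\mathbf1_{[0,R]}$, $\alpha_{1,2}=1$, $\alpha_{1,1}=\alpha_{2,2}=0$ and $\gamma=0$, so that both species satisfy {\bfseries(H)}.
Let $\omega$ consist of $n$ individuals of species $2$, all within distance $R$ of an interior point $x$ of $W$.
None of them has a neighbour of species $1$, so adding $(x,1,m)$ gives $\Delta u(z)=1$ for each of them.
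By \eqref{eq:papangelou},
\begin{equation*}
\log\pi((x,1,m),\omega)=b_1(x)+\min(n,N)+n,
\end{equation*}
whereas $\log h_1(x,1)=b_1(x)+6N$.
Hence \eqref{eq:claim} fails on a set of positive measure as soon as $n>5N$.
However crowded the individuals of species $2$ are, they do not saturate one another's interaction with species $1$.

\subsection{General case}

We now show that medium-range repulsion does not remove this obstruction, and that marks create the same obstruction within a species.
For a pair $i,j$ we use the condition
\begin{equation*}
\text{\bfseries(R)}\quad\max(R^{\mathrm S}_{i,j},R^{\mathrm M}_{i,j})<R^{\mathrm L}_{i,j},\text{ and $W$ contains an open disc of diameter }R^{\mathrm L}_{i,j}.
\end{equation*}

\begin{prop}
\label{prop:converse}
Assume that $\alpha_{i,j}>0$ for a pair satisfying {\bfseries(R)}, and that either $j\ne i$ or the model is marked.
Then, whatever the other coefficients, there is no finite function $h$ on $W$ such that $\pi((x,i,m),\omega)\le h(x)$ almost everywhere.
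\end{prop}
\begin{proof}
The idea is to gather many individuals near $x$, and to saturate their medium-range interactions by means of $N$ further individuals.
We omit the indices $i,j$ from the radii and potentials.
Set $a:=\min(R^{\mathrm S},R^{\mathrm M})$, choose $r$ with $\max(R^{\mathrm S},R^{\mathrm M})<r<R^{\mathrm L}$, and set $\delta:=1/2-\varphi(r)>0$.
By {\bfseries(R)}, there are open discs $B,B'\subset W$ of diameter less than $a$ such that every Euclidean distance from a point of $B$ to a point of $B'$ lies in $(r,R^{\mathrm L})$.

Fix $x\in B$ and $n\ge1$.
Let $w=(x,i,m)$, and let $\omega$ consist of $y_1,\dots,y_N$ of species $i$ and $z_1,\dots,z_n$ of species $j$.
We require that, for all $k$, $l$ and $k'\ne k$,
\begin{equation}
\label{eq:open}
d(z_k,w)<a,\qquad r<d(z_k,y_l)<R^{\mathrm L},\qquad\text{and, if $j=i$,}\quad d(z_k,z_{k'})>r.
\end{equation}
To achieve this, put the $z_k$ at distinct locations in $B\setminus\{x\}$ and the $y_l$ at distinct locations in $B'$.
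In the unmarked model $j\ne i$, and nothing more is needed.
In the marked model, give $w$ and the $y_l$ the mark $2$, and give the $z_k$ a mark $\varepsilon$.
As $\varepsilon\to0$, the first two quantities in \eqref{eq:open} tend to the Euclidean distances and the third tends to infinity, so any small enough $\varepsilon$ will do.
The inequalities are strict and $d$ is continuous, so in both models \eqref{eq:open} holds on a set of $(m,\omega)$ of positive measure.

On this set, each $y\in\omega_i\setminus\{z_k\}$ has $d(z_k,y)>r$, so that $t_{z_k}\le\varphi(r)$.
Since $\varphi(d(z_k,w))\ge1/2$, equation \eqref{eq:increment} gives $\Delta u(z_k)\ge\delta$.
In addition, $\psi(d(z_k,y_l))\ge1/2>\psi(d(z_k,w))$ for all $N$ values of $l$, so that $\Delta v(z_k)=0$.
The other contributions to \eqref{eq:papangelou} come from $u(w,\cdot)$ and $v(w,\cdot)$, which lie in $[0,N]$, and from the increments of the $N$ individuals $y_l$, which lie in $[0,1]$.
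Therefore
\begin{equation*}
\log\pi(w,\omega)\ge b_i(x)+n\,\delta\,\alpha_{i,j}-2N\sum_{s=1}^p\bigl(|\alpha_{i,s}|+|\gamma_{i,s}|\bigr).
\end{equation*}
Given a finite function $h$ and any $x\in B$, taking $n$ large shows that $\pi((x,i,m),\omega)>h(x)$ on a set of $(m,\omega)$ of positive measure.
Fubini's theorem concludes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Suppose that species $i$ satisfies {\bfseries(H)}, and that {\bfseries(R)} holds for all $j$.
By Propositions~\ref{prop:bound} and~\ref{prop:converse}, three statements are then equivalent: hypothesis {\bfseries(A)}, the bound \eqref{eq:claim}, and the existence of some finite almost everywhere bound $h(x)$ on $\pi((x,i,m),\omega)$.
We make no claim of necessity when {\bfseries(R)} fails, or when the marks are confined to a smaller range than $(0,\infty)$.

The proof of Lemma~\ref{lem:sectors} shares with that of \citet{F} the remark that each disc $D_z$ holds at most $N$ individuals.
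It does without their recursively defined sets, the comparison of the triangles formed by pairs of selected points, and the packing bound on the number of rounds.
In their place are one use of the law of cosines and one explicit covering of the plane.

The correction affects some models in the literature.
The simulation study in Section~5.1 of \citet{F} has $\alpha_{1,2}=0.1$ and radii $0.05$, $0.07$ and $0.12$ on $[-1,1]^2$, so by Proposition~\ref{prop:converse} that model is not locally stable.
We have not examined whether this has any visible effect on the numerical results.
Similarly, Section~\ref{subsec:geyer} shows that the local stability of the multi-type Geyer process, quoted in \citet[Section~3.1]{JCW}, requires a restriction on the between-type coefficients.

The existence of the process on a bounded region is not in question.
Since $0\le u,v\le N$ and the covariates are bounded, $f(\omega)\le e^{c|\omega|}$ for some constant $c$.
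Hence $f$ is integrable with respect to any Poisson process of finite total intensity, for all signs of the coefficients.

\begin{thebibliography}{10}

\bibitem[Bahad{\i}r and Ceyhan(2016)]{BC}
Bahad{\i}r, S. and Ceyhan, E. (2016) On the distribution of the number of copies of weakly connected digraphs in random $k$NN digraphs. arXiv:1606.01944.

\bibitem[Bickel and Breiman(1983)]{BB}
Bickel, P.~J. and Breiman, L. (1983) Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. \textit{Annals of Probability}, \textbf{11}, 185--214.

\bibitem[Cuzick and Edwards(1990)]{CE}
Cuzick, J. and Edwards, R. (1990) Spatial clustering for inhomogeneous populations. \textit{Journal of the Royal Statistical Society: Series B}, \textbf{52}, 73--104.

\bibitem[Flint et~al.(2022)]{F}
Flint, I., Golding, N., Vesk, P., Wang, Y. and Xia, A. (2022) The saturated pairwise interaction Gibbs point process as a joint species distribution model. arXiv:2205.03967.

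\bibitem[Geyer(1999)]{G}
Geyer, C.~J. (1999) Likelihood inference for spatial point processes. In \textit{Stochastic Geometry: Likelihood and Computation}. London: Chapman and Hall/CRC.

\bibitem[Har-Peled(2011)]{HP}
Har-Peled, S. (2011) A simple proof of the existence of a planar separator. arXiv:1105.0103.

\bibitem[Jensen et~al.(2025)]{JCW}
Jensen, I.~T., Coeurjolly, J.-F. and Waagepetersen, R. (2025) Semi-parametric Markov models for multi-type point patterns. arXiv:2510.11226.

\bibitem[Kendall and M{\o}ller(2000)]{KM}
Kendall, W.~S. and M{\o}ller, J. (2000) Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. \textit{Advances in Applied Probability}, \textbf{32}, 844--865.

\bibitem[Rajala et~al.(2018)]{RMO}
Rajala, T., Murrell, D.~J. and Olhede, S.~C. (2018) Detecting multivariate interactions in spatial point patterns with Gibbs models and variable selection. \textit{Journal of the Royal Statistical Society: Series C}, \textbf{67}, 1237--1273.

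\bibitem[Stone(1977)]{S}
Stone, C.~J. (1977) Consistent nonparametric regression. \textit{Annals of Statistics}, \textbf{5}, 595--620.

\end{thebibliography}
\end{document}
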